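# Weak confluence and the convergence of asynchronous iteration methods for paracontractions with unbounded delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pott (Linear Algebra Appl. 283 (1998) 1–33) proved that a confluent asynchronous iteration converges to a common fixed point of an (e)-paracontracting pool, if there is one. We replace confluence by a weaker condition on the graph of the iteration, which bounds neither the delays nor the gaps between the uses of an operator. The condition is sufficient for a larger class of pools. If no computation is repeated, it is also necessary for convergence with all pools of this larger class. Within Pott's own class, assuming that no iterate is read infinitely often, we obtain necessary and sufficient conditions in two cases: when the order of the operators is arbitrary, and when the schedule is stationary and ergodic. As applications, the method of Elsner, Koltracht and Neumann needs no delay bound on a machine with finitely many processors, and the method of Lubachevsky and Mitra converges almost surely under stationary ergodic updates whose delays have finite mean.

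*Keywords:* Asynchronous iterations; Paracontractions; Unbounded delays; Singular linear systems

## 1. Introduction

The subject of Ref. [14] is the iteration

$$x(v):=G^{k(v)}\big(x(s^1(v)),\dots,x(s^{m_{k(v)}}(v))\big),\qquad v=1,2,\dots, \tag{1}$$

where $s^l(v)<v$ and the operators come from a possibly infinite pool $\mathcal G=\{G^k\mid k\in\mathbb K\}$. It contains the shared memory method of Elsner, Koltracht and Neumann [4],

$$x(j+1):=\alpha_jx(j)+(1-\alpha_j)G^{k(j)}(x(s(j))),\qquad j=0,1,\dots \tag{2}$$

Pott's main result, Theorem 4.2 of Ref. [14], gives convergence of (1) under a coupling hypothesis called confluence. This hypothesis imposes bounds at all times on the delays, on the time which certain iterates need to influence all later ones, and on the gaps between the uses of each operator. We ask how much coupling is really needed.

In Section 2 we define *weak confluence*, a property of the graph of (1) and of the sequence $k(v)$ alone. We also attach to each vertex a *spreading number*, which gives a practical test. In Section 3 we enlarge Pott's class of pools to the *weakly paracontracting* ones.

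Section 4 contains three characterizations for pools with a common fixed point.

* Weak confluence implies convergence for all weakly paracontracting pools. For schedules without repeated computations the converse holds as well (Theorem 4.2). The first half contains Pott's theorem.
* Suppose that no iterate is read infinitely often. A graph gives convergence for all (e)-paracontracting pools and all orders of the operators if and only if its spreading numbers are eventually bounded (Theorem 4.3). For method (2) on finitely many processors, this removes the bounds on delays and gaps assumed in Ref. [4].
* Under the same supposition, a stationary ergodic schedule almost surely finds a common fixed point of every (e)-paracontracting pool if and only if each operator occurs at vertices which influence all but finitely many later ones (Theorem 4.5).

Section 5 applies the last result to singular linear systems.

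Several later papers are close to ours. Fang and Antsaklis [5] applied confluence to consensus problems. Moreau [13] characterized uniform consensus for nonlinear averaging and treated bidirectional communication without uniformity; for extensions see Refs. [1,10], and for linear reciprocal interaction Refs. [2,9]. Fullmer and Morse [6] compute common fixed points of paracontractions over repeatedly jointly strongly connected networks. Proskurnikov, Calafiore and Cao [15] study averaging inequalities under reciprocity and bounded delays. Heaton and Censor [8] treat an inertial variant of (2) with bounded delays. Unbounded delays are admitted for particular algorithms with nonexpansive operators in Refs. [7,12,17]. Random linear consensus is treated in Refs. [3,16]. We know of no earlier characterization of the convergent schedules of (1).

We take from Ref. [14] the graph of an iteration and the idea of following a loss of distance along its paths. Viewing distances as solutions of a scalar inequality is the theme of Ref. [15]. The spreading number abstracts the counting argument used for reciprocal interaction in Refs. [2,9,13].

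## 2. Weakly confluent asynchronous iterations

Our step $v$ is step $v-1$ of Ref. [14].

**Definition 2.1.** Let $m_k\in\{1,\dots,m\}$ for $k\in\mathbb K$, and let $\mathcal V=\{-M,\dots,0,1,2,\dots\}$. A *schedule* assigns to each $v\ge1$ an index $k(v)\in\mathbb K$ and vertices $s^1(v),\dots,s^{m_{k(v)}}(v)<v$. These vertices form the set $P(v)$ of *parents* of $v$. The *graph* of the schedule has the edges $(u,v)$, $u\in P(v)$. The delays are *admissible* if $\min P(v)\to\infty$. The schedule is *reduced* if no two vertices have both the same index and the same list of parents.

Given a closed set $D\subset\mathbb R^n$, operators $G^k:D^{m_k}\to D$ and initial vectors $x(-M),\dots,x(0)\in D$, a schedule defines the iteration (1). We write $X_v$ for the tuple of arguments in (1). A *fixed point* of $G^k$ is a point $\xi$ with $G^k(\xi,\dots,\xi)=\xi$. Reducedness only excludes carrying out the identical computation twice.

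Admissibility means that each vertex has finitely many children. In that case the sets

$$C_j:=\{v\ge j\mid \min P(v)<j\},\qquad j\ge1,$$

are finite. Every directed path from a vertex $<j$ to a vertex $\ge j$ meets $C_j$.

For $A\subset\mathcal V$, let $A^+$ be the set of vertices with *some* parent in $A$. Call $B\subset\mathcal V$ *saturated* if it contains every $v\ge1$ with *all* parents in $B$. Intersections of saturated sets are saturated, so there is a smallest saturated set $\langle A\rangle\supset A$. By minimality, each vertex of $\langle A\rangle\setminus A$ is positive and has all its parents in $\langle A\rangle$. The sets $[j,\infty)$ are saturated, and induction gives $\langle C_j\rangle=[j,\infty)$.

**Definition 2.2.** (i) A *chain* is a sequence $B_0\subset B_1\subset\cdots$ of saturated sets with infinite complements such that each $B_i^+\setminus B_{i+1}$ is finite. A set $S$ is *containable* if $S\setminus B_0$ is finite for some chain.

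(ii) For a finite nonempty $\mathbb K_0\subset\mathbb K$, a *$(\mathbb K_0,c)$-cluster* is a set of at most $c$ positive vertices which is connected when directions are ignored, and on which $k(\cdot)$ takes every value in $\mathbb K_0$.

(iii) A schedule is *weakly confluent* if its delays are admissible and the following holds. For any finitely many containable sets $S^1,\dots,S^q$ and any finite nonempty $\mathbb K_0\subset\mathbb K$, there is a $c$ such that infinitely many $(\mathbb K_0,c)$-clusters are disjoint from $S^1\cup\dots\cup S^q$.

The definition has a simple interpretation. Progress towards a solution is inherited in full if all parents have made it, and in weakened form if only one has. A set is containable if progress made there need not reach all late iterates after finitely many weakenings.

With admissible delays, a vertex lies in only finitely many clusters of size at most $c$. Finite sets of vertices therefore play no role in (iii).

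**Definition 2.3.** Put $\Phi(A):=\langle A\cup A^+\rangle$. The *spreading number* $\sigma(v)$ is the least $L\ge1$ such that $\Phi^L(\{v\})$ contains all sufficiently large vertices. If there is no such $L$, then $\sigma(v)=\infty$.

If a directed path of length at most $L$ leads from $u$ to $v$, then

$$v\in\Phi^L(\{u\})\quad\text{and hence}\quad\sigma(u)\le\sigma(v)+L. \tag{3}$$

In our notation, a schedule is *confluent* in the sense of Ref. [14] if there are constants $b,s,c_k$ ($k\in\mathbb K$) and, for all large $j$, vertices $b_j\ge j-b$ with three properties:

* there is a directed path from $b_j$ to every vertex $\ge j$;
* $v-u\le s$ for every edge $(u,v)$;
* for every $k$, some directed path from $b_j$ to $b_{j+c_k}$ contains a vertex of index $k$.

**Lemma 2.1.** *Let the delays be admissible.*

*(i) For each $L$, a containable set has only finitely many vertices with $\sigma(v)\le L$.*

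*(ii) Suppose that for each finite nonempty $\mathbb K_0$ there are $c$, $L$ and infinitely many $(\mathbb K_0,c)$-clusters on which $\sigma\le L$. Then the schedule is weakly confluent.*

*(iii) Confluent schedules are weakly confluent.*

**Proof.** (i) Let $N$ exceed all elements of $S\setminus B_0$ and of $B_i^+\setminus B_{i+1}$, $i<L$. For $v\in S$ with $v\ge N$, induction gives $\Phi^i(\{v\})\subset B_i\cap[N,\infty)$ for $i\le L$. As $B_L$ has infinite complement, $\sigma(v)>L$.

(ii) This follows from (i).

(iii) We have $C_j\subset[j,j+s]$. By (3), $C_j\subset\Phi^{b+s}(\{b_j\})$, so $\sigma(b_j)\le b+s$. A path from $b_j$ to $b_{j+c_k}$ has length at most $b+c_k$, so $\sigma\le2b+s+c_k$ on it. The union of the prescribed paths for $k\in\mathbb K_0$ is a cluster, and its size is bounded independently of $j$. Apply (ii). $\square$

The clusters in (ii) may be arbitrarily rare.

**Example 2.1.** Let $N$ agents update synchronously, each reading its own last value and those of some others. Suppose that whenever a group $I$ reads from its complement, the complement reads from $I$ in the same step. Suppose also that this happens infinitely often for every proper nonempty $I$. A saturated set containing the vertices of $I$ at one time continues to contain them until the next such exchange. One application of $\Phi$ then yields a strictly larger group. Hence $\sigma\le N$, however rare the exchanges are. This is the argument of Refs. [2,9,13] in our terms.

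The next two lemmas connect chains with real functions. For $r:\mathcal V\to\mathbb R$ and $v\ge1$, let $r^+(v)$ and $r^-(v)$ be the maximum and the minimum of $r$ on $P(v)$.

**Lemma 2.2.** *Let the delays be admissible and let $(B_i)$ be a chain. There are $h:\mathcal V\to[0,1]$ and positive numbers $\varepsilon_v\to0$ such that*

$$h(v)\le h^+(v),\qquad h(v)\le h^-(v)+\varepsilon_v\qquad(v\ge1). \tag{4}$$

*Moreover, $h=0$ on $B_0$, $h(v)=1$ for infinitely many $v$, and each $B_i$ contains only finitely many vertices with $h>1/2$.*

**Proof.** Choose $1\le N_1<N_2<\cdots$ with $B_{i-1}^+\cap[N_i,\infty)\subset B_i$. With $\min\emptyset=\infty$, put

$$\ell(v):=\min\{i\mid v\in B_i\},\qquad L(v):=\max\big(\{1\}\cup\{i\mid N_i\le v\}\big),$$

$$h(v):=\min\{1,\ell(v)/L(v)\},\qquad\varepsilon_v:=1/L(v).$$

The function $L$ is nondecreasing and tends to infinity. This gives the assertions on $B_0$ and $B_i$. Saturation gives $\ell(v)\le\max_{u\in P(v)}\ell(u)$, and the first inequality in (4) follows.

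For the second, let $u\in P(v)$ and $i=\ell(u)$. If $L(v)=1$ there is nothing to show, and if $i\ge L(v)$ then $h(u)=1$. Otherwise $N_{i+1}\le v$, so $v\in B_{i+1}$ and $h(v)\le(i+1)/L(v)\le h(u)+\varepsilon_v$.

Finally, fix $j\ge1$. There is a vertex $\ge j$ outside $B_i$, and every positive vertex outside $B_i$ has a parent outside $B_i$. Going backwards, we find that $C_j\setminus B_i\neq\emptyset$. These finite sets decrease with $i$, so $\ell=\infty$, and thus $h=1$, at some vertex of $C_j$. $\square$

Call a bounded function $r:\mathcal V\to\mathbb R$ a *potential* if $r(v)\le r^+(v)$ for all large $v$, and if for every sequence $v_\nu\to\infty$

$$r^+(v_\nu)-r(v_\nu)\to0\quad\Longrightarrow\quad r^+(v_\nu)-r^-(v_\nu)\to0. \tag{5}$$

By (4), the function $h$ is a potential.

**Lemma 2.3.** *Let the delays be admissible, let $r$ be a potential and let $\lambda=\limsup r(v)$. Then there is a containable set $S$ such that $r(v)\to\lambda$ as $v\to\infty$ outside $S$.*

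**Proof.** We first show that $\{r\le\lambda-\delta_0\}$ is containable for every $\delta_0>0$. Choose $N\ge1$ with $r\le r^+$ on $[N,\infty)$. For $\delta>0$ the set

$$B(\delta):=\{v\ge N\mid r(v)\le\lambda-\delta\}$$

is saturated and has infinite complement.

There is a $\delta'\in(0,\delta/2]$ for which $B(\delta)^+\setminus B(\delta')$ is finite. Otherwise there would be $v_\nu\to\infty$ in $B(\delta)^+$ with $r(v_\nu)\to\lambda$. Admissibility gives $\limsup r^+(v)\le\lambda$, so (5) would imply $r^-(v_\nu)\to\lambda$. But $r^-(v_\nu)\le\lambda-\delta$. Iterating from $\delta_0$, we obtain a chain $B_i=B(\delta_i)$ with $\delta_i\to0$, which proves the claim.

Now take $h$ from Lemma 2.2 for this chain. The claim, applied to the potential $h$, shows that $S:=\{h\le1/2\}$ is containable. Each $B(\delta_i)\setminus S$ is finite, so $r(v)\to\lambda$ outside $S$. $\square$

## 3. A weaker criterion of contraction

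We first recall two classes from Ref. [14]. We write $X=(x^1,\dots,x^{m_k})$.

**Definition 3.1.** (i) A pool is *paracontracting* for a norm $\|\cdot\|$ if its operators are continuous and, for each fixed point $\xi$ of $G^k$, we have $\|G^k(X)-\xi\|<\max_l\|x^l-\xi\|$ unless $G^k(X)=x^l$ for all $l$.

(ii) A pool is *(e)-paracontracting* if there are uniformly equivalent norms $\|\cdot\|_\xi$, $\xi\in D$, with the following property. Let $\mathbb K_\xi$ be the set of indices whose operators fix $\xi$. There are equicontinuous functions $\omega^k_\xi:D^{m_k}\to[0,1]$, $k\in\mathbb K_\xi$, with

$$\|G^k(X)-\xi\|_\xi\le\omega^k_\xi(X)\max_l\|x^l-\xi\|_\xi. \tag{6}$$

Moreover, for each $X$, the values $\omega^k_\xi(X)$ are bounded away from $1$ over all $k\in\mathbb K_\xi$ such that $G^k(X)\neq x^l$ for some $l$.

We shall never use the uniformity of the equivalence. A paracontracting pool with finitely many distinct operators is (e)-paracontracting. Indeed, with $R=\max_l\|x^l-\xi\|$, take $\omega^k_\xi(X)=\max\{\|G^k(X)-\xi\|/R,\,1-R\}$ for $R>0$, and $\omega^k_\xi(X)=1$ for $R=0$.

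Since operators may be discontinuous, we work with the closure of their graphs.

**Definition 3.2.** A pair $(X,x')$ is a *limit step* if $X_\nu\to X$ and $G^{k_\nu}(X_\nu)\to x'$ for some $k_\nu$ and $X_\nu$, where $m_{k_\nu}$ is constant. If one can take $k_\nu\equiv k$, it is a limit step *of $G^k$*. It is *tight* for $W:D\to\mathbb R$ if $W(x')=\max_lW(x^l)$.

A continuous $W$ is a *level function* if every limit step satisfies $W(x')\le\max_lW(x^l)$, and every tight one satisfies $W(x^l)=W(x')$ for all $l$.

A pool is *weakly paracontracting* if it has a common fixed point and the following hold.

(a) For each common fixed point $\xi$ there is a level function $W_\xi\ge0$ which has compact sublevel sets and vanishes exactly at $\xi$.

(b) There is a finite set $\mathcal W_0$ of level functions with this property: if a limit step $(X,x')$ is tight for all of them, then $X=(x',\dots,x')$; if it is also a limit step of $G^k$, then $G^k$ fixes $x'$.

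No norms are involved, and no inequality is required with respect to points fixed by only part of the pool. Applied to limits of fixed points, (b) shows that each $G^k$ has a closed set of fixed points.

**Lemma 3.1.** *Let $\mathcal G$ be (e)-paracontracting with a common fixed point $\xi$. If a limit step $(X,x')$, given by $k_\nu$ and $X_\nu$, is tight for $W_\xi:=\|\cdot-\xi\|_\xi$, then $X=(x',\dots,x')$, and $G^{k_\nu}$ fixes $x'$ for all large $\nu$. In particular, $\mathcal G$ is weakly paracontracting.*

**Proof.** If $W_\xi(x')=0$, all the points equal $\xi$. Otherwise (6) gives $\omega_\xi^{k_\nu}(X_\nu)\to1$, and equicontinuity gives $\omega_\xi^{k_\nu}(X)\to1$. Hence, for large $\nu$, we have $G^{k_\nu}(X)=x^l$ for all $l$. Thus $X=(x,\dots,x)$, where $x$ is fixed by these operators. Applying (6) at $x$ instead of $\xi$ gives $G^{k_\nu}(X_\nu)\to x$, so $x'=x$.

Together with (6), this proves (a), and (b) with $\mathcal W_0=\{W_\xi\}$. $\square$

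**Example 3.1.** Consider a finite pool of continuous operators on $\mathbb R^n$ in which each component of $G^k(X)$ lies between the corresponding components of the arguments, and strictly between their extremes unless these agree. It is weakly paracontracting, with $W_\xi=\|\cdot-\xi\|_\infty$ and with the coordinate functions as $\mathcal W_0$.

## 4. Convergence theorems

The result to be improved reads as follows.

**Theorem 4.1** (Pott [14, Theorem 4.2]). *For an (e)-paracontracting pool with a common fixed point and a confluent schedule, the iteration (1) converges to a common fixed point.*

By Lemmas 2.1(iii) and 3.1, it is contained in part (i) of our main theorem.

**Theorem 4.2.** *(i) If the schedule is weakly confluent, then for every weakly paracontracting pool and all initial vectors the iteration (1) converges to a common fixed point.*

*(ii) If a reduced schedule is not weakly confluent, then there are a weakly paracontracting pool on a compact convex subset of some $\mathbb R^n$ and initial vectors for which (1) does not converge to a common fixed point.*

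**Proof.** Parts I–III prove (i), and parts IV–VII prove (ii).

**I.** Let $\xi$ be a common fixed point. Each pair $(X_v,x(v))$ is a limit step, so all iterates lie in a compact sublevel set $D_0$ of $W_\xi$.

For any level function $W$, the function $r(v)=W(x(v))$ is a potential. It is bounded and satisfies $r\le r^+$. If (5) failed, a subsequence of $(X_{v_\nu},x(v_\nu))$ would converge to a tight limit step with unequal values $W(x^l)$, which is excluded. Put $\lambda(W):=\limsup W(x(v))$.

**II.** *Let $\mathcal W\supset\mathcal W_0$ be a finite set of level functions, and let $\mathbb K_0\subset\mathbb K$ be finite and nonempty. Then some $\eta\in D_0$ is fixed by all $G^k$, $k\in\mathbb K_0$, and satisfies $W(\eta)=\lambda(W)$ for all $W\in\mathcal W$.*

Lemma 2.3 gives a containable set for each $W\in\mathcal W$. Let $U$ be the complement of their union. Suppose that $(X_v,x(v))\to(X,x')$ along a sequence $v\to\infty$ in $U$. By admissibility,

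$$W(x')=\lambda(W)\ge\max_lW(x^l)\qquad(W\in\mathcal W).$$

So this limit step is tight for all $W\in\mathcal W$, and $X=(x',\dots,x')$ by (b). Compactness now yields

$$\max_{u\in P(v)}\|x(v)-x(u)\|\to0\qquad(v\to\infty,\ v\in U). \tag{7}$$

By weak confluence there are $(\mathbb K_0,c)$-clusters $Q_\nu\subset U$, with $c$ fixed and $\min Q_\nu\to\infty$. By (7), the diameters of the sets $x(Q_\nu)$ tend to zero. Along a subsequence these sets converge to a point $\eta$, and $W(\eta)=\lambda(W)$ for $W\in\mathcal W$. For $k\in\mathbb K_0$, the vertices of index $k$ in the $Q_\nu$ show that $((\eta,\dots,\eta),\eta)$ is a limit step of $G^k$. By (b), $G^k$ fixes $\eta$.

**III.** Consider, within $D_0$, the fixed point sets of all $G^k$ and the sets $\{W=\lambda(W)\}$ for all level functions $W$. They are compact, and by II any finitely many of them intersect. Hence they have a common point $\eta$. It is a common fixed point, so $W_\eta$ is defined, and

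$$\limsup W_\eta(x(v))=\lambda(W_\eta)=W_\eta(\eta)=0.$$

Thus $\eta$ is the only accumulation point of the iterates. This proves (i).

**IV.** Suppose that some vertex $u$ has infinitely many children. On $[0,1]$, let every $G^k$ be half the arithmetic mean, and let all initial values be $1$. This pool is paracontracting, with finitely many distinct operators and the only fixed point $0$. But $x(v)\ge x(u)/(2m)>0$ at all children of $u$.

We may therefore assume that the delays are admissible and that $S^1,\dots,S^q$ and $\mathbb K_0$ violate Definition 2.2(iii). Since $\emptyset$ is containable, we may take $q\ge1$. Lemma 2.2 provides functions $h_1,\dots,h_q$ satisfying (4) with a common null sequence $\varepsilon_v$, where $h_a$ vanishes at all but finitely many vertices of $S^a$. Consequently the set

$$U:=\{v\ge1\mid h_a(v)>0\text{ for }a=1,\dots,q\}$$

contains only finitely many $(\mathbb K_0,c)$-clusters for each $c$.

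**V.** *There are probability vectors $\theta(v)\in\mathbb R^{\mathbb K_0}$, $v\in\mathcal V$, such that*

$$\theta_{k(v)}(v)=0\quad\text{for all large }v\in U\text{ with }k(v)\in\mathbb K_0, \tag{8}$$

$$\theta(v)-\theta(u)\to0\quad\text{as }v\to\infty,\ v\in U,\ u\in P(v)\cap U. \tag{9}$$

For $v\in U$ and $k\in\mathbb K_0$, let $d_k(v)\in[0,\infty]$ be the distance from $v$ to the vertices of index $k$ in the undirected graph induced on $U$. Put $d=\sum_kd_k$. If $d(v)\le c$, then $v$ lies in a $(\mathbb K_0,c+1)$-cluster inside $U$. Hence $d(v)\to\infty$ as $v\to\infty$ in $U$.

If $0<d(v)<\infty$, put $\theta_k(v)=d_k(v)/d(v)$. If $d(v)=\infty$, let $\theta(v)$ be the unit vector of the first $k$, in a fixed order, with $d_k(v)=\infty$; this choice is constant on the component of $v$. At all other vertices choose $\theta$ arbitrarily.

Then (8) is clear. For adjacent $u,v\in U$ with finite positive $d$, we have $|d_k(u)-d_k(v)|\le1$ for all $k$, so

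$$|\theta_k(u)-\theta_k(v)|\le(1+|\mathbb K_0|)/d(v).$$

This gives (9).

**VI.** We next construct the iterates. Let

$$D:=\Big\{(y,z,t)\in\mathbb R_{\ge0}^q\times\mathbb R_{\ge0}^{\mathbb K_0}\times[0,1]\ \Big|\ \sum_ay_a+\sum_kz_k=1\Big\}.$$

Put $y(v)=0$ for $v\le0$. For $v\ge1$, let $\bar y(v)$ be the arithmetic mean of the vectors $y(s^l(v))$, and set

$$y_a^*(v):=\max\{y_a^-(v),\ \bar y_a(v)-\varepsilon_v\},\qquad a=1,\dots,q.$$

Since $y^*(v)\le\bar y(v)$, its coordinate sum is at most $1$, by induction. If $v\in U$, put $y(v)=y^*(v)$. If $v\notin U$, choose an $a$ with $h_a(v)=0$, and obtain $y(v)$ from $y^*(v)$ by increasing coordinate $a$ until the sum is $1$. Finally, for all $v\in\mathcal V$, put

$$z(v):=\Big(1-\sum_ay_a(v)\Big)\theta(v),\qquad t(v):=2^{-v-M},\qquad x(v):=(y(v),z(v),t(v)).$$

We claim that $y_a(v)\le1-h_a(v)$ for all $a$ and $v$. This holds for $v\le0$. If it holds on $P(v)$, then (4) gives

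$$y_a^-(v)\le1-h_a^+(v)\le1-h_a(v),\qquad\bar y_a(v)-\varepsilon_v\le1-h_a^-(v)-\varepsilon_v\le1-h_a(v).$$

Increasing a coordinate with $h_a(v)=0$ does no harm, so the claim follows.

Hence each $y_a(v)$ vanishes infinitely often. If $x(v)$ converges at all, its limit has $y=0$.

**VII.** It remains to find a pool which generates these iterates. For $x^l=(y^l,z^l,t^l)$, denote means over $l$ by a bar, and define the continuous operators

$$H^k(X):=(\bar y+\mu e_1,\ \tilde z,\ 0).$$

Here $\tilde z_\kappa=\min_lz^l_\kappa$ for $\kappa\ne k$, $\tilde z_k=0$ if $k\in\mathbb K_0$, and $\mu=\sum_\kappa(\bar z_\kappa-\tilde z_\kappa)\ge0$. Only finitely many of these operators are distinct. Put

$$G^k(X):=\begin{cases}x(v)&\text{if }(k,X)=(k(v),X_v)\text{ for some }v\ge1,\\ H^k(X)&\text{otherwise.}\end{cases}$$

This is well defined, because the $t$-coordinates of $X_v$ determine the list of parents and the schedule is reduced.

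Each $G^k$ lowers $t$ at diagonal arguments with $t>0$, and agrees with $H^k$ at those with $t=0$. Its fixed points are therefore the points with $t=0$ and, if $k\in\mathbb K_0$, with $z_k=0$. The common fixed points are the points $(\xi,0,0)$, where $\xi$ is a probability vector. By VI, the iterates converge to none of them.

For such a $\xi$, put

$$W_\xi(y,z,t):=t+\max_a(\xi_a-y_a).$$

This function is continuous, convex and nonnegative on $D$, and it vanishes only at $(\xi,0,0)$. Let $\mathcal W_0$ consist of the functions $W_{e_a}=1+t-y_a$. After passing to a subsequence, a limit step $(X,x')$ is of one of three kinds:

1. it equals $(X_v,x(v))$ for some $v$;
2. $x'=H^k(X)$ for some $k$;
3. it is the limit of $(X_{v_\nu},x(v_\nu))$ with $v_\nu\to\infty$.

For a limit step of a given $G^k$, the indices occurring in this list equal $k$.

In case 1, we have $y_a(v)\ge y_a^-(v)$ for all $a$, and $t(v)<t(u)$ for all parents $u$. Hence $W_\xi(x')<\max_lW_\xi(x^l)$ for every $\xi$, and nothing more has to be checked.

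In cases 2 and 3, we have $x'=(y',z',0)$ with $y'\ge\bar y$. By convexity, $W_\xi(x')$ is at most the mean of the $W_\xi(x^l)$. Together with case 1, this shows that each $W_\xi$ is a level function, so (a) holds.

To verify (b), let the step be tight for all of $\mathcal W_0$. Then $y'_a=y^l_a-t^l$ for all $a$ and $l$. Since $y'\ge\bar y$, it follows that $t^l=0$ and $y^l=y'$ for all $l$.

In case 2 this forces $\mu=0$. Thus $z^l=\tilde z=z'$ for all $l$, and $G^k$ fixes $x'$.

In case 3, if $\sum_ay'_a=1$, then all $z^l$ and $z'$ vanish, and $x'$ is a common fixed point. If $\sum_ay'_a<1$, then for large $\nu$ the coordinate sum of $y$ is below $1$ at $v_\nu$ and at its parents. All these vertices then lie in $U$. By (9), $z^l=z'$ for all $l$. If $k(v_\nu)\equiv k$, then either $k\notin\mathbb K_0$, or $z'_k=0$ by (8). In both cases $G^k$ fixes $x'$.

This proves (b) and completes the proof. $\square$

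**Remark 4.1.** For (e)-paracontracting pools, part (i) remains true if errors $e_v$ with $\sum\|e_v\|<\infty$ are added in (1), provided the iterates stay in $D$. In I–III, use only the functions $W_\xi$, with the potentials $W_\xi(x(v))+\sum_{w>v}\|e_w\|_\xi$. Limits of $(X_v,x(v))$ as $v\to\infty$ are still limit steps, so the rest is unchanged. The corresponding Theorem 4.3 of Ref. [14] assumes both confluence and strict nonexpansiveness.

For sequential iterations with finitely many paracontractions having a common fixed point, Ref. [4] proves convergence for every order of the operators. We now determine all graphs with admissible delays that share this property. Here the converse is proved within Pott's class.

**Theorem 4.3.** *Fix the lists of parents, with admissible delays. Call an index sequence compatible if $G^{k(v)}$ has as many arguments as the list of $v$ has entries. The following are equivalent.*

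*(a) $\limsup_{v\to\infty}\sigma(v)<\infty$.*

*(b) Every containable set is finite.*

*(c) For every (e)-paracontracting pool with a common fixed point, every compatible index sequence and all initial vectors, (1) converges to a point which is fixed by $G^{k(v)}$ for all large $v$.*

*(d) For every finite paracontracting pool on $[0,1]$ with a common fixed point, every compatible index sequence and all initial values, (1) converges.*

**Proof.** Lemma 2.1(i) gives (a)$\Rightarrow$(b), and (c)$\Rightarrow$(d) is clear.

**I.** (b)$\Rightarrow$(c). By Lemma 2.3, every potential converges. In particular $\|x(v)-\xi\|_\xi$ converges for a common fixed point $\xi$. So every limit of $(X_v,x(v))$ along $v\to\infty$ is tight for $W_\xi$. By Lemma 3.1, (7) holds with $U=\mathcal V$.

Let $\eta$ be an accumulation point of the iterates. There is an $\varepsilon>0$ such that, for all large $v$,

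$$\|x(v)-\eta\|_\eta\le2\varepsilon\quad\Longrightarrow\quad G^{k(v)}\text{ fixes }\eta. \tag{10}$$

Otherwise $x(v_\nu)\to\eta$ along vertices $v_\nu\to\infty$ whose operators do not fix $\eta$, contrary to Lemma 3.1.

Put $r(v):=\min\{\varepsilon,\|x(v)-\eta\|_\eta\}$, and let $v$ be large. If the premise of (10) holds, then $r(v)\le r^+(v)$ by (6). If it fails, then $r^+(v)=\varepsilon$ by (7). Also $r^+-r^-\to0$ by (7). So $r$ is a potential and converges. Its limit is $0$, since $\eta$ is an accumulation point. Hence $x(v)\to\eta$, and (10) gives the rest.

**II.** (d)$\Rightarrow$(b). If (b) fails, there is a chain with $B_0$ infinite. Take $h$ from Lemma 2.2 and a strictly increasing sequence $\tau_v\in[0,1/2]$, $v\in\mathcal V$. Put $g(v)=h(v)-\tau_v$ and, for $v\ge1$,

$$a_v:=g^+(v)-g(v),\qquad\gamma_v:=g^+(v)-g^-(v).$$

By (4), $a_v>0$ and $a_v\ge\gamma_v-\varepsilon_v$. For $\gamma\ge0$ define

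$$\varphi(\gamma):=\min\Big\{\frac\gamma2,\ \inf_{v\ge1}\big(a_v+\max\{0,\gamma-\gamma_v\}\big)\Big\}.$$

This function is nondecreasing and 1-Lipschitz, and $\varphi(\gamma_v)\le a_v$. Each term in the infimum is positive and at least $\gamma-\varepsilon_v$. Hence $\varphi(\gamma)>0$ for $\gamma>0$.

For each number of arguments up to $m$, put into the pool the zero operator and

$$A(X):=\max X-\varphi(\max X-\min X).$$

The value $A(X)$ lies strictly between $\min X$ and $\max X$ unless these agree. So the pool is paracontracting on $[0,1]$, with common fixed point $0$. On all real tuples, $A$ is nondecreasing in each argument.

Start from the values $1$. Use the zero operator on $B_0$ and $A$ elsewhere. Then $x(v)\ge g(v)$ by induction: on $B_0$ we have $g\le0$, and elsewhere

$$x(v)\ge g^+(v)-\varphi(\gamma_v)\ge g(v).$$

Thus $x(v)\ge1/2$ infinitely often and $x(v)=0$ infinitely often, so (d) fails.

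**III.** (b)$\Rightarrow$(a). Let $E$ be a finite set with $\langle E\rangle$ infinite. The set $B=\{v>\max E\}\setminus\langle E\rangle$ satisfies $B^+\subset B$, so it forms a constant chain. By (b) it is finite. Consequently $\Phi$ maps each finite set to a finite or cofinite set.

If (a) fails, we can therefore choose $v_1,v_2,\dots$ such that $E_\nu:=\Phi^{\nu+1}(\{v_\nu\})$ is finite and $v_{\nu+1}>\max E_\nu+1$. The sets $E_\nu$ are disjoint, and their union has infinite complement. Put

$$B_i:=\bigcup_{\nu\ge1}\Phi^{\min\{i+1,\nu\}}(\{v_\nu\}).$$

Children of the $\nu$th piece lie in $E_\nu$, so no vertex has parents in two pieces. As each piece is saturated, so is $B_i$. Moreover, $B_i^+\setminus B_{i+1}\subset E_1\cup\dots\cup E_{i+1}$. Thus $(B_i)$ is a chain with $B_0$ infinite, contrary to (b). $\square$

**Corollary 4.4.** *In (2), let the pool be finite, paracontracting on $\mathbb R^n$ for a strictly convex norm, and have a common fixed point. Let the $\alpha_j$ come from a finite subset of $[0,1)$, with $\alpha_j=0$ only if $s(j)=j$. Suppose that $0\le s(j)\le j$ and that, for some $K$,*

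$$\#\{j\ge v\mid s(j)<v\}\le K\qquad\text{for all }v. \tag{11}$$

*Then (2) converges to a common fixed point of the operators used infinitely often.*

**Proof.** As observed in Ref. [14], strict convexity makes the operators $(x^1,x^2)\mapsto\alpha x^1+(1-\alpha)G^k(x^2)$, $0<\alpha<1$, paracontracting, with the same fixed points as $G^k$. So (2) is of the form (1), with $P(j+1)=\{j,s(j)\}$. By (11) the delays are admissible.

Fix $v$. Let $j_1<\dots<j_r$ be the steps counted in (11), and put $j_{r+1}=\infty$. A saturated set containing $[v,j]$ contains $j+1$ unless $j$ is one of the $j_i$. In every case $j+1$ is a child of $j$. By induction, $\Phi^i(\{v\})$ contains all vertices from $v$ to $j_i$. Hence $\sigma(v)\le K+1$, and Theorem 4.3 applies. $\square$

Condition (11) counts the computations in progress when $x(v)$ is written. It holds automatically if each of $K$ processors performs one computation at a time, however their speeds vary.

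We turn to random schedules. Let $\mathbb K$ be countable, and let

$$\big(k(v),\ v-s^1(v),\ \dots,\ v-s^{m_{k(v)}}(v)\big),\qquad v\in\mathbb Z,$$

be a stationary ergodic process with $s^l(v)<v$. Assume that almost surely $\min P(v)\to\infty$ as $v\to\infty$. By the Borel–Cantelli lemma this holds if the delays have finite mean. The steps $v\ge1$ then form a schedule with finitely many initial vertices. Call $v\in\mathbb Z$ a *root* if there are directed paths from $v$ to all sufficiently large vertices.

**Theorem 4.5.** *Under these assumptions, consider the condition*

$$\Pr\big(0\text{ is a root and }k(0)=k\big)>0\qquad\text{for every }k\in\mathbb K. \tag{12}$$

*(i) If (12) holds, the schedule is almost surely weakly confluent. Hence, outside a single null set, (1) converges to a common fixed point for all weakly paracontracting pools and all initial vectors.*

*(ii) If (12) fails, then almost surely there are a pool on $\mathbb R$, consisting of arithmetic means and zero operators, and initial values for which (1) does not converge to a common fixed point.*

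The pools in (ii) are (e)-paracontracting and fix $0$. So (12) is the exact condition for Pott's class too.

**Proof.** (i) Define $\sigma$ on the two-sided graph as before. It commutes with the shift, and for $v\ge1$ it agrees with its one-sided version. A root has paths to all vertices of some finite set $C_j$, so its spreading number is finite by (3).

Fix a finite nonempty $\mathbb K_0$. By ergodicity, almost surely there are arbitrarily large roots of every index. Choose a root of each index in $\mathbb K_0$, and join these by directed paths to one sufficiently large root. The union of the paths is finite and connected, and it consists of roots.

Hence, for some integers $v,c\ge1$, the following event has positive probability: the interval $[v,v+c-1]$ contains a $(\mathbb K_0,c)$-cluster on which $\sigma\le c$. By the ergodic theorem, almost surely infinitely many forward shifts of this event occur. There are only countably many $\mathbb K_0$, so Lemma 2.1(ii) applies almost surely.

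(ii) For some $k$, almost surely no root has index $k$. By ergodicity, either there are almost surely arbitrarily large roots, or almost surely none.

In the first case, let $G^k=0$, let all other operators be means, and start from the values $1$. Parents of roots are roots, so $x(v)=1$ at every positive root. But the only common fixed point is $0$.

In the second case, let all operators be means. Then $x(v)=\sum_{u=-M}^0a_{vu}x(u)$ with convex weights, and $a_{vu}>0$ only if there is a path from $u$ to $v$. Convergence for all initial values would make each $a_{vu}$ converge as $v\to\infty$. One of the limits would be positive, and the corresponding $u$ would be a root. $\square$

## 5. Singular linear systems with random delays

Let $T=(t_{il})$ be a nonnegative irreducible $n\times n$ matrix of spectral radius one. Put $z(v)=z(0)$ for $v\le0$, and for $v\ge1$ consider

$$z_i(v):=\begin{cases}\sum_{l=1}^nt_{il}\,z_l(v-d_l(v))+f_i&\text{if }i=p(v),\\ z_i(v-1)&\text{otherwise,}\end{cases} \tag{13}$$

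with integer delays $d_l(v)\ge1$. Lubachevsky and Mitra [11], for $f=0$, and Pott [14, Theorem 5.3] prove convergence when the delays and the gaps between updates of each component are bounded, and one component with a positive diagonal entry reads itself without delay. For stationary ergodic schedules both bounds can be dropped.

**Theorem 5.1.** *Let $z=Tz+f$ be consistent. Let $(p(v),d_1(v),\dots,d_n(v))$, $v\in\mathbb Z$, be stationary and ergodic, with $\Pr(p(0)=i)>0$ and $\mathbb E\,d_i(0)<\infty$ for all $i$. Suppose that $t_{i_0i_0}>0$ for some $i_0$, and that $d_{i_0}(v)=1$ whenever $p(v)=i_0$. Then almost surely, for every $z(0)$, the iteration (13) converges to a solution.*

**Proof.** We use the reduction of Ref. [14, Theorem 5.2]. After subtracting a solution and dividing componentwise by a Perron vector, we may assume that $f=0$ and that $T$ is stochastic.

Put $x(v)=z_{p(v)}(v)$ and $k(v)=p(v)$. For each $l$ with $t_{p(v)l}>0$, take as a parent of $v$ the last $u\le v-d_l(v)$ with $p(u)=l$. Such a $u$ exists almost surely. Then $x(v)$ satisfies (1), where $G^i$ is the convex combination given by the positive entries of row $i$. This finite pool is paracontracting on $\mathbb R$ and fixes every point.

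The schedule is stationary and ergodic. Its delays are admissible, because almost surely $v-d_l(v)\to\infty$ and every component is updated infinitely often.

Let $p(v)=i_0$, and let $I$ be the set of all $i$ such that every sufficiently large vertex of index $i$ can be reached from $v$. Consecutive vertices of index $i_0$ are joined by an edge, so $i_0\in I$. By admissibility, $l\in I$ and $t_{il}>0$ imply $i\in I$. Since $T$ is irreducible, $v$ is a root.

A root of index $i$ has a parent of index $l$ whenever $t_{il}>0$, and this parent is again a root. So almost surely every index occurs at a root, and stationarity gives (12). By Theorem 4.5, $x(v)$ converges. All components of $z(v)$ then tend to the same number, and the limit solves $z=Tz$. $\square$

We close with two questions which the results above leave open.

*A fixed order of the operators.* Theorem 4.2(ii) concerns weakly paracontracting pools, and it does not carry over to the (e)-paracontracting ones. Consider a sequential iteration with three operators, in which the uses of the first two are separated by ever longer runs of the third. It is not weakly confluent, but $\sigma\equiv1$, so Theorem 4.3 applies. In particular, the two classes differ. Within Pott's class we have exact conditions for arbitrary orders and for stationary ergodic schedules, but not for a single deterministic schedule with a prescribed order.

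*Continuity.* The pool constructed in part VII of the proof of Theorem 4.2 is in general discontinuous, whereas those in Theorems 4.3 and 4.5 are continuous. We have not determined the exact condition for continuous weakly paracontracting pools.

## References

[1] D. Angeli, P.-A. Bliman, Stability of leaderless discrete-time multi-agent systems, Math. Control Signals Systems 18 (2006) 293–322.

[2] V.D. Blondel, J.M. Hendrickx, A. Olshevsky, J.N. Tsitsiklis, Convergence in multiagent coordination, consensus, and flocking, in: Proc. 44th IEEE Conference on Decision and Control, 2005.

[3] Y. Chen, W. Xia, M. Cao, J. Lü, Random asynchronous iterations in distributed coordination algorithms, arXiv:1804.10554.

[4] L. Elsner, I. Koltracht, M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, Numer. Math. 62 (1992) 305–319.

[5] L. Fang, P.J. Antsaklis, Asynchronous consensus protocols using nonlinear paracontractions theory, IEEE Trans. Automat. Control 53 (2008) 2351–2355.

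[6] D. Fullmer, A.S. Morse, A distributed algorithm for computing a common fixed point of a finite family of paracontractions, arXiv:1703.05233.

[7] R. Hannah, W. Yin, On unbounded delays in asynchronous parallel fixed-point algorithms, arXiv:1609.04746.

[8] H. Heaton, Y. Censor, Asynchronous sequential inertial iterations for common fixed points problems with an application to linear systems, arXiv:1808.04723.

[9] J.M. Hendrickx, J.N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, IEEE Trans. Automat. Control 58 (2013) 214–218.

[10] J. Lorenz, D.A. Lorenz, On conditions for convergence to consensus, arXiv:0803.2211.

[11] B. Lubachevsky, D. Mitra, A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius, J. ACM 33 (1986) 130–150.

[12] K. Mishchenko, F. Iutzeler, J. Malick, A distributed flexible delay-tolerant proximal gradient algorithm, SIAM J. Optim. 30 (2020) 933–959.

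[13] L. Moreau, Stability of multiagent systems with time-dependent communication links, IEEE Trans. Automat. Control 50 (2005) 169–182.

[14] M. Pott, On the convergence of asynchronous iteration methods for nonlinear paracontractions and consistent linear systems, Linear Algebra Appl. 283 (1998) 1–33.

[15] A.V. Proskurnikov, G. Calafiore, M. Cao, Recurrent averaging inequalities in multi-agent control and social dynamics modeling, arXiv:1910.14465.

[16] A. Tahbaz-Salehi, A. Jadbabaie, Consensus over ergodic stationary graph processes, IEEE Trans. Automat. Control 55 (2010) 225–230.

[17] X. Wu, C. Liu, S. Magnússon, M. Johansson, Delay-agnostic asynchronous coordinate update algorithm, arXiv:2305.08535.
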